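# Optimizing the parameters of the burst model: a short proof of the approximation guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg's model finds bursts in an event sequence once a base rate and a change rate have been fixed. Tatti proposed optimizing these rates together with the bursts, and stated quasi-linear $(1+\epsilon)$-approximation schemes for four versions of the problem. We give a short, self-contained proof of all four bounds. For geometric delays we search for the optimal score instead of locating the optimal parameters, and a single rounding lemma settles both versions. This also repairs the running times, which the original algorithms do not attain. For exponential delays we keep the original algorithms and show that their error is at most $\epsilon n$ on $n$ delays.

## 1 Introduction

A burst is a stretch of time in which events arrive unusually fast. Kleinberg [3] detects bursts by assigning a level $\ell_i \in \{0,\dots,k\}$ to each of the $n$ delays between events. The $i$th delay is modelled with the parameter $\beta\alpha^{\ell_i}$, and each move to a higher level is penalized. For fixed $\alpha$ and $\beta$, a dynamic program finds the best levels.

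Tatti [5] asked for the best $\beta$, and optionally the best $\alpha$, along with the levels. His main result is that the four resulting problems can be approximated within the bounds in Table 1. The proof [5, Appendices C–J] uses eleven lemmas, most of which locate the optimal parameters or count the candidates needed to cover them.

Our proof needs one lemma and rests on two observations.

For geometric delays, the score is a sum of three nonnegative terms. Two are linear in $-\log\beta$ and $-\log\alpha$, and the third decreases in both. So an upper bound on the score already tells us how large the parameters can be and how finely to round them. Bisection finds a good bound. No derivatives or optimality conditions are needed.

For exponential delays, the natural error is additive. Rounding costs at most $\epsilon n$, and one formula for a derivative gives both the range and the spacing of the candidates for $\alpha$.

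Our geometric algorithm differs from those in [5]. Some change is necessary, since those exceed their stated running times (Section 5.3). The stated bounds are nevertheless achievable, and ours are slightly better.

**Table 1.** The approximation bounds. Here $\mu$, $g$, $\Omega$ and $\omega$ are the mean, geometric mean, maximum and minimum of the delays, and $\psi = n\log g$.

| Problem | guarantee | time stated in [5] | time proved here |
|---|---|---|---|
| Geo($\alpha$) | $\mathit{SOL}\le(1+\epsilon)\mathit{OPT}$ | $O(\epsilon^{-1}nk\log\log n)$ | $O(nk(\epsilon^{-1}+\log\log n))$ |
| Geo | $\mathit{SOL}\le(1+\epsilon)\mathit{OPT}$ | $O(\epsilon^{-2}nk\log(n\mu k/\epsilon)\log\log n)$ | $O(nk(\epsilon^{-2}+\log\log n)\log(n\mu k))$ |
| Exp($\alpha$) | $\mathit{SOL}-\psi\le(1+\epsilon)(\mathit{OPT}-\psi)$ | $O(\epsilon^{-1}nk^2\log\alpha)$ | same |
| Exp | $\mathit{SOL}-\psi\le(1+\epsilon)(\mathit{OPT}-\psi)$ | $O(\epsilon^{-2}nk^3\log^2(\Omega/\omega))$ | same |

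Sections 2 and 3 set up the model and state the theorem. Section 4 recalls the exact algorithm, and Sections 5 and 6 give the approximations. Related work is in Section 7 and closing remarks are in Section 8. The Appendix contains all proofs.

## 2 Preliminaries

The input consists of delays $s_1,\dots,s_n$ with sum $T=n\mu$, an integer $k\ge1$, and a penalty weight $\gamma\ge0$. A *level sequence* is $L=(\ell_1,\dots,\ell_n)\in\{0,\dots,k\}^n$, and we put $\ell_0=0$. A *solution* is a triple $(L,\alpha,\beta)$. Its *score* is

$$q(L,\alpha,\beta)=P(L)-\sum_{i=1}^n\log p(s_i;\beta\alpha^{\ell_i}),\qquad P(L)=\gamma\log n\sum_{i=1}^n\max(\ell_i-\ell_{i-1},0).$$

There are two choices for $p$.

* In the *geometric model*, $p(s;\lambda)=(1-\lambda)\lambda^s$. The delays are nonnegative integers, $0\le\alpha\le1$ and $0\le\beta<1$. We use $0^0=1$.
* In the *exponential model*, $p(s;\lambda)=\lambda e^{-\lambda s}$. The delays are positive reals, $\alpha\ge1$ and $\beta>0$.

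For fixed $\alpha$ and $\beta$, the Viterbi algorithm [7] finds the best $L$ in $O(nk)$ time (Appendix A). We call one such run a *test* of $(\alpha,\beta)$.

Logarithms are natural unless marked otherwise. Arithmetic and elementary functions take unit time. Inside $O(\cdot)$, each logarithmic factor is read as at least 1.

## 3 Problem definition

**Problem 3.1** (Geo($\alpha$), Exp($\alpha$)). Given the input and $\alpha$, minimize $q$ over $L$ and $\beta$ in the geometric or the exponential model, respectively.

**Problem 3.2** (Geo, Exp). Given the input, minimize $q$ over $L$, $\alpha$ and $\beta$ in the respective model.

We write $\mathit{OPT}$ for the infimum of the score and $\mathit{SOL}$ for the score of the returned solution. We assume $0<\epsilon\le1$, since a larger $\epsilon$ can be replaced by 1.

**Theorem 3.1** (stated by Tatti [5]). *Each of the four problems has an algorithm with the guarantee and the running times in Table 1. If $g\ge1$, the algorithms for* Exp($\alpha$) *and* Exp *also satisfy $\mathit{SOL}\le(1+\epsilon)\mathit{OPT}$.*

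The theorem is the conjunction of Propositions 5.1, 5.2 and 6.1–6.3.

## 4 Exact algorithm for Exp($\alpha$)

In the exponential model, put $f=\sum_i s_i\alpha^{\ell_i}$ and $m=\sum_i\ell_i$. Then

$$q(L,\alpha,\beta)=\beta f-n\log\beta-m\log\alpha+P(L).\tag{4.1}$$

This is convex in $\beta$ and smallest at $\beta=n/f$, where it equals

$$r(L,\alpha)=n+n\log(f/n)-m\log\alpha+P(L).\tag{4.2}$$

We will use these two formulas in Section 6. They also yield Tatti's exact algorithm, which Theorem 3.1 does not need. Appendix B reproduces his argument so that every bound in [5, Table 1] is covered.

**Proposition 4.1** ([5]). Exp($\alpha$) *can be solved exactly in $O(n^3k^4)$ time.*

## 5 Approximating discrete burstiness

We treat Geo($\alpha$) and Geo together. If $T=0$, then $L=(0,\dots,0)$ and $\beta=0$ give the optimal score 0. So assume $T\ge1$, in which case a finite score requires $\beta>0$.

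Put $a=-\log\alpha$, $b=-\log\beta$ and $M=\sum_i\ell_is_i$. With the convention $\infty\cdot0=0$,

$$q=bT+aM+R,\qquad R=P(L)-\sum_{i=1}^n\log\bigl(1-e^{-b-a\ell_i}\bigr).\tag{5.1}$$

All three terms are nonnegative, and $R$ is nonincreasing in $a$ and in $b$.

### 5.1 Testing a guess for the score

Suppose that $q\le V$. Then $b\le V/T$, and rounding $b$ up to a multiple of $V/(tT)$ costs at most $V/t$. The same works for $a$ with $M$ in place of $T$. We do not know $M$, but it suffices to guess it within a factor of 2. This gives Algorithm 1.

> **Algorithm 1:** *Probe*$(V,t)$, for a real $V>0$ and an integer $t\ge1$
>
> 1. Write $D(X)=\{\,jV/(tX) : j=1,\dots,t\,\}$.
> 2. If $\alpha$ is given, let $A=\{-\log\alpha\}$. Otherwise let $A$ be the union of $\{\infty\}$ and the sets $D(X)$ for all $X\in\{1,2,4,\dots\}$ with $X\le kT$.
> 3. Test $(e^{-a},e^{-b})$ for every $a\in A$ and $b\in D(T)$.
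> 4. Return the best solution found.

### 5.2 Approximating Geo($\alpha$) and Geo

It remains to find a $V$ of the right magnitude. We start with bounds on $\mathit{OPT}$ that are a factor of $3n$ apart, and tighten them with coarse probes. One fine probe then gives the answer.

> **Algorithm 2:** *Bisect*$(\epsilon)$
>
> 1. Set $x\leftarrow\log(1+\Omega)$ and $y\leftarrow3nx$.
> 2. While $y>8x$, set $V\leftarrow\sqrt{xy}$ and run *Probe*$(V,3)$. If its score is at most $2V$, set $y\leftarrow2V$. Otherwise set $x\leftarrow V$.
> 3. Return *Probe*$(y,\lceil24/\epsilon\rceil)$.

The next two propositions are proved in Appendices C and D.

**Proposition 5.1.** *For both* Geo($\alpha$) *and* Geo, *Bisect satisfies $\mathit{SOL}\le(1+\epsilon)\mathit{OPT}$.*

**Proposition 5.2.** *Bisect makes $O(\epsilon^{-1}+\log\log n)$ tests for* Geo($\alpha$), *and $O((\epsilon^{-2}+\log\log n)\log(n\mu k))$ tests for* Geo.

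### 5.3 Comparison with the original algorithms

The algorithm *GeoAlpha* of [5] starts at $b=\log(1+1/\mu)$ and repeatedly divides $b$ by $1+\epsilon$ until it falls below $\log(1+1/(n\mu))$. If all delays equal 1, these endpoints have ratio

$$\frac{\log2}{\log(1+1/n)}=\Theta(n).$$

For fixed $\epsilon$, the algorithm therefore makes $\Theta(\log n)$ tests rather than $O(\log\log n)$. On the same input, with $k$ also fixed, *ApproxGeo* calls it $\Theta(\log n)$ times, for $\Theta(\log^2n)$ tests in total. Thus Propositions 5.2 and 5.4 of [5] do not hold for those algorithms. The cause is that the inequality in [5, Lemma D.1] is reversed. Our proof does not depend on this remark.

## 6 Approximating continuous burstiness

In this section we use Tatti's algorithms unchanged.

### 6.1 Approximating Exp($\alpha$)

> **Algorithm 3:** *ExpAlpha*$(\alpha,\epsilon)$
>
> Test $(\alpha,\beta)$ for $\beta=\mu^{-1}(1+\epsilon)^{-j}$, $j=0,1,\dots$, as long as $\beta\ge1/(\alpha^k\mu)$. Return the best solution found.

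**Proposition 6.1.** *For* Exp($\alpha$), *ExpAlpha satisfies $\mathit{SOL}\le\mathit{OPT}+\epsilon n$ and makes $O(\epsilon^{-1}k\log\alpha)$ tests.*

### 6.2 Approximating Exp

> **Algorithm 4:** *ApproxExp*$(\epsilon)$
>
> Let $c=(1+\epsilon)^{1/(2k)}$. Run *ExpAlpha*$(\alpha,\epsilon/2)$ for $\alpha=(\Omega/\omega)c^{-j}$, $j=0,1,\dots$, as long as $\alpha\ge1$. Return the best solution found.

**Proposition 6.2.** *For* Exp, *ApproxExp satisfies $\mathit{SOL}\le\mathit{OPT}+\epsilon n$ and makes $O(\epsilon^{-2}k^2\log^2(\Omega/\omega))$ tests.*

The additive bounds imply the multiplicative ones.

**Proposition 6.3.** *In the exponential model, $\mathit{SOL}\le\mathit{OPT}+\epsilon n$ implies $\mathit{SOL}-\psi\le(1+\epsilon)(\mathit{OPT}-\psi)$. If $g\ge1$, it also implies $\mathit{SOL}\le(1+\epsilon)\mathit{OPT}$.*

The proofs are in Appendices E–G.

## 7 Related work

**Burst detection.** The model is due to Kleinberg [3]. The closest work is Tatti [5], and we are not aware of a later proof of its results. From it we take the four problems, the plan of running Viterbi on a set of candidates, the decompositions (4.1) and (5.1), and the idea of rounding in the direction in which the nonlinear terms decrease. The special candidate $\alpha=0$, Algorithms 3 and 4, and the cutoff $\Omega/\omega$ also come from there. What we add is the rounding lemma and search of Section 5, and the additive analysis of Section 6. In the latter, Chebyshev's classical sum identity replaces the case analysis of [5, Appendix I].

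**Searching for the optimal value.** Bisecting at the geometric mean with an approximate test is Hassin's technique for restricted shortest paths [2]. Using coarse tests followed by a single accurate run is the refinement of Lorenz and Raz [4]. Algorithm 2 applies their scheme to our setting.

**Segmentation.** Guha et al. [1] and Tatti [6] approximate optimal segmentations with a subroutine whose additive error is set from an estimate of the optimal cost. *Probe* plays the same role here.

## 8 Concluding remarks

All four guarantees come from rounding a parameter so that only a linear term of the score can grow. For geometric delays, that term is at most the score itself. For exponential delays, it equals $n$ at the best base rate. We have not revisited the practical pruning rule or the experiments of [5].

Tatti asks for schemes whose cost does not depend on the values of the delays. For Geo, a small change to *Probe* achieves this. If $M>0$, then $s\le M\le nks$, where $s$ is the largest delay at a positive level. So $X$ may instead range over the numbers $2^js_i$ with $s_i>0$ and $1\le2^j\le nk$. One of them satisfies $X\le M<2X$, which is all that Lemma C.1 uses. The number of tests becomes $O((\epsilon^{-2}+\log\log n)\,n\log(nk))$.

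## Appendix

### A The Viterbi algorithm

We recall the linear-time implementation from [5]. Let $\kappa=\gamma\log n$, and let $o_i(j)$ be the best score of the first $i$ delays subject to $\ell_i=j$. Start with $o_0(0)=0$ and $o_0(j)=\infty$ for $j>0$. Then

$$o_i(j)=-\log p(s_i;\beta\alpha^j)+\min\Bigl\{\min_{h\ge j}o_{i-1}(h),\ \ j\kappa+\min_{h\le j}\bigl(o_{i-1}(h)-h\kappa\bigr)\Bigr\}.$$

The inner minima are suffix and prefix minima, so each $i$ takes $O(k)$ time. Backtracking recovers the best $L$.

### B Proof of Proposition 4.1

By (4.2), $r$ depends on $L$ only through $f$, $m$ and $d=\sum_i\max(\ell_i-\ell_{i-1},0)$, and it increases with $f$. So it suffices to minimize $f$ for each pair of integers $0\le m,d\le nk$.

This is a shortest-path problem in an acyclic graph. A vertex records the length $i$ of a prefix of $L$, its last level, and its values of $m$ and $d$. Appending level $j$ is an arc of length $s_{i+1}\alpha^j$. There are $O(n^3k^3)$ vertices, each with at most $k+1$ outgoing arcs. Among the shortest paths from $(0,0,0,0)$ to the vertices with $i=n$, return the one with the smallest $r$, together with $\beta=n/f$. ∎

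### C Proof of Proposition 5.1

**Lemma C.1.** *If some solution has score at most $V$, then Probe$(V,t)$ returns a score of at most $\mathit{OPT}+3V/t$.*

*Proof.* Take any solution with score $q\le V$. By (5.1), $bT\le V$ and $aM\le V$. Keeping $L$ fixed, we round $b$ and $a$ up.

Since $b\le V/T$, we can round $b$ up to $D(T)$. This adds at most $V/t$ to $bT$.

If $\alpha$ is given, we leave $a$ alone. If $\alpha$ is free and $M=0$, we raise $a$ to $\infty$, and $aM$ remains 0. Otherwise $1\le M\le kT$, so *Probe* uses some $X$ with $X\le M<2X$. Then $a\le V/X$, and rounding $a$ up to $D(X)$ adds at most $MV/(tX)\le2V/t$ to $aM$.

The term $R$ has not grown, so $L$ scores at most $q+3V/t$ at a tested pair. Viterbi does at least as well at that pair. Now take the infimum over the solutions with $q\le V$. ∎

*Proof of Proposition 5.1.* We show that *Bisect* maintains the invariant

$$x\le\mathit{OPT},\quad\text{and some solution has score at most }y.$$

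Initially $x=\log(1+\Omega)$. The probabilities $p(0;\lambda)\ge p(1;\lambda)\ge\cdots$ sum to 1, so $p(\Omega;\lambda)\le1/(1+\Omega)$. Hence the largest delay alone contributes at least $x$ to any score, and all other contributions are nonnegative. For the upper bound, take $L=(0,\dots,0)$ and $\beta=\Omega/(1+\Omega)$. There is no penalty, and each delay contributes

$$s_i\log(1+1/\Omega)+x\le1+x\le3x,$$

because $x\ge\log2>1/2$. This solution scores at most $3nx=y$.

Now consider one round. If *Probe*$(V,3)$ scores at most $2V$, its output justifies $y\leftarrow2V$. If it does not, then no solution scores at most $V$, since Lemma C.1 would then bound the output by $\mathit{OPT}+V\le2V$. This justifies $x\leftarrow V$.

The loop terminates (Appendix D) with $y\le8x$. By Lemma C.1, the last probe exceeds $\mathit{OPT}$ by at most

$$\frac{3y}{\lceil24/\epsilon\rceil}\le\epsilon x\le\epsilon\,\mathit{OPT}.\qquad∎$$

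### D Proof of Proposition 5.2

Let $\rho=y/(4x)$. Initially $\rho<n$, each round replaces $\rho$ by at most $\sqrt\rho$, and the loop stops once $\rho\le2$. So there are $O(\log\log n)$ rounds.

*Probe*$(V,t)$ makes $t$ tests when $\alpha$ is given, and $O(t^2\log(kT))$ tests otherwise. We use $t=3$ in every round and $t=O(\epsilon^{-1})$ once at the end. Since $T=n\mu$, the bounds follow. ∎

### E Proof of Proposition 6.1

Fix any $L$. Since $n\mu\le f\le\alpha^kn\mu$, its best base rate $n/f$ lies in $[1/(\alpha^k\mu),\,1/\mu]$. Hence some tested $\beta$ satisfies $n/f\le\beta\le(1+\epsilon)n/f$.

Moving from $n/f$ to this $\beta$ raises the first term of (4.1) from $n$ to at most $(1+\epsilon)n$, and raises no other term. So $\mathit{SOL}\le r(L,\alpha)+\epsilon n$ for every $L$, which is the guarantee. The number of tests is at most $1+k\log\alpha/\log(1+\epsilon)$. ∎

### F Proof of Proposition 6.2

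Fix any $L$, and put $w_i=s_i\alpha^{\ell_i}/f$, so that $\sum_iw_i=1$. Differentiating (4.2) gives

$$\frac{\partial r}{\partial\log\alpha}=n\sum_i\ell_iw_i-\sum_i\ell_i=\sum_{i<j}(\ell_i-\ell_j)(w_i-w_j).$$

The middle expression is always at most $nk$. The last one is nonnegative when $\alpha\ge\Omega/\omega$, because then $\ell_i>\ell_j$ implies $w_i/w_j\ge\alpha\omega/\Omega\ge1$.

Given any $\alpha\ge1$, first lower it to $\Omega/\omega$ if it is larger. This does not increase $r$. Then round it up to the nearest value that *ApproxExp* tries. This multiplies it by at most $c$, so it adds at most

$$nk\log c=\tfrac n2\log(1+\epsilon)\le\epsilon n/2$$

to $r$. By Proposition 6.1, the call to *ExpAlpha* at this value loses at most another $\epsilon n/2$. Thus $\mathit{SOL}\le r(L,\alpha)+\epsilon n$ for all $L$ and $\alpha$, which is the guarantee.

The algorithm tries $O(\epsilon^{-1}k\log(\Omega/\omega))$ values of $\alpha$. Each is at most $\Omega/\omega$, so each needs $O(\epsilon^{-1}k\log(\Omega/\omega))$ tests. ∎

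### G Proof of Proposition 6.3

Since $z-\log z\ge1$ for all $z>0$,

$$-\log p(s;\lambda)=\lambda s-\log(\lambda s)+\log s\ge1+\log s.$$

Summing over the delays and using $P(L)\ge0$ gives $n\le\mathit{OPT}-\psi$. Hence $\mathit{SOL}-\mathit{OPT}\le\epsilon n\le\epsilon(\mathit{OPT}-\psi)$, which is the first claim. If $g\ge1$, then $\psi\ge0$, and the second claim follows. ∎
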